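# Second-order Policy Optimization with an Optimal Number of Sampling Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xie, Deng, Ge and Ye showed that $O(\epsilon^{-3})$ trajectories, collected in $O(\epsilon^{-3/2})$ sequential rounds, suffice to find an $(\epsilon,\sqrt\epsilon)$-second-order stationary policy. Later variance-reduced Newton methods have the same two exponents. We reduce the number of rounds to $O(\epsilon^{-4/3})$ and keep the sample complexity. Our method runs one policy per round, uses only gradients and Hessian-vector products, and needs no assumption beyond those of Liu et al. We also prove that under these assumptions every algorithm that runs one policy per round needs $\Omega(\epsilon^{-4/3})$ rounds. Polynomially many policies per round save at most a logarithmic factor. More generally, if the score has $\nu\ge4$ bounded moments, an $(\epsilon,\omega)$-second-order stationary policy is found in $O(\epsilon^{-\nu/(\nu-1)}+\omega^{-\nu/(\nu-2)})$ rounds, and the first term is necessary.

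## 1 Introduction

Policy gradient (PG) methods (Williams, 1992) alternate between running a policy and updating its parameters. Their interaction with the environment has two costs. One is the number of trajectories. The other is the number of *sampling rounds*, that is, how often the learner must deploy a new policy and wait for data. Parallel simulators can share the trajectories of one round, but the rounds themselves are sequential.

Variance reduction lowered the number of trajectories needed for a first-order stationary point to $O(\epsilon^{-3})$ (Shen et al., 2019). Such a point may be a saddle, so later work sought second-order stationary points (SOSPs). The main theorem of Liu et al. (2023) states that their method DVR-SOPO finds an $(\epsilon,\sqrt\epsilon)$-SOSP with $O(\epsilon^{-3})$ samples in $O(\epsilon^{-3/2})$ iterations, each of which is a sampling round. Curvature is controlled on a two-dimensional subspace, under an assumption on that subspace. Their appendix gives a full-space variant with the same rates. The cubic Newton methods of Khorasani et al. (2025) and Sun et al. (2025) also take $O(\epsilon^{-3/2})$ rounds, which is the best published bound we know.

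This count may look optimal. For general functions with a Lipschitz Hessian, $\epsilon^{-3/2}$ queries are needed even with exact derivatives (Carmon et al., 2020). A trajectory, however, also carries information about policies near the one that generated it. We determine how many rounds this information can save.

- First, we give a clipped-surrogate second-order method for policy optimization (CS-SOPO). Under the assumptions of Liu et al., without the subspace assumption, it finds a full-space $(\epsilon,\sqrt\epsilon)$-SOSP in $O(\epsilon^{-4/3})$ rounds. The leading term in the number of trajectories, gradients and Hessian-vector products remains $O(\epsilon^{-3})$.
- Second, we allow any smaller curvature tolerance $\omega$. The method then takes $O(\epsilon^{-4/3}+\omega^{-2})$ rounds, whereas cubic Newton takes $O(\epsilon^{-3/2}+\omega^{-3})$ iterations even with exact derivatives.
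- Finally, we prove an $\Omega(\epsilon^{-4/3})$ lower bound. It holds in a one-step problem, for algorithms that know the policy class and have unlimited computation. CS-SOPO is therefore round-optimal for $\epsilon^{2/3}\le\omega\le\epsilon^{1/2}$.

**Comparison with PPO.** PPO (Schulman et al., 2017) also takes several steps on a surrogate with clipped importance weights, and weight truncation is a classical device (Ionides, 2008). We show that under a fourth moment of the score, a smoothly clipped surrogate is as accurate as a third-order Taylor expansion. Our round count equals the iteration count of third-order methods (Cartis et al., 2020), although the objective need not have a third derivative.

### 1.1 More on Related Work

**Convergence to SOSP.** Randomly signed negative-curvature steps appear in Fang et al. (2018) and Arjevani et al. (2020). Within a round we combine them with the binary-ancestor gradient estimator of Chen et al. (2026). They credit Wu et al. with dyadic tracking and with an $\tilde O(\epsilon^{-3}+\omega^{-5})$ query bound, and they improve it to $\tilde O(\epsilon^{-3}+\omega^{-3})$ when every sample has a Lipschitz Hessian. In those works the sampling distribution does not depend on the iterate. Our sample exponents are thus not new; our contribution is the number of rounds.

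**Variance reduction and data reuse.** Between rounds we use the recursion of Nguyen et al. (2017) and Fang et al. (2018) with defensive importance sampling (Owen and Zhou, 2000), as Paczolay et al. (2026) do for PG. Montenegro et al. (2025) reuse trajectories when importance weights have uniformly bounded variance. Here that variance may be infinite.

**Lower bounds.** Zhou et al. (2025) study rounds of parallel derivative queries. Paczolay et al. (2026) bound samples in a model that hides states and actions. Neither covers a learner that can reweight observed trajectories. Our construction borrows the gated chain of Carmon et al. (2020) and the hidden path of Vavasis (1993). Its new element is a rescaling of old links that keeps the score moments bounded.

**Paper structure.** Section 2 fixes the setting, Section 3 presents the method, and Section 4 gives the lower bound. Section 5 discusses limitations. Proofs are in the appendix.

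## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. The constants $C,c>0$ depend only on the moment order $\nu$ and may change between occurrences. The notation $O(\cdot)$ may hide problem constants, but never the dimension $d$.

Consider a Markov decision process with arbitrary state and action spaces, cost $r(s,a)$, discount $\gamma\in[0,1)$ and horizon $H$. The policy density $\pi_\theta(a\mid s)$ is known, positive, and twice continuously differentiable in $\theta\in\mathbb R^d$. For a trajectory $\tau$, set
$$\mathcal R(\tau)=\sum_{h<H}\gamma^h r(s_h,a_h),\qquad p_\theta(\tau)=\prod_{h<H}\pi_\theta(a_h\mid s_h),\qquad S_\theta=\nabla\log p_\theta .$$
We absorb the unknown initial distribution and transitions into the base measure, so $p_\theta$ is the trajectory density. The objective is $J(\theta)=\mathbb E_\theta\mathcal R$, and the standard likelihood-ratio formulas are
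$$\nabla J(\theta)=\mathbb E_\theta[\mathcal R S_\theta],\qquad \nabla^2J(\theta)=\mathbb E_\theta[\mathcal R(S_\theta S_\theta^{\mathsf T}+\nabla S_\theta)].\tag{1}$$
Let $\mu(\theta)=\max\{0,-\lambda_{\min}(\nabla^2J(\theta))\}$. A point is an $(\epsilon,\omega)$-SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\mu(\theta)\le\omega$.

In a *sampling round*, an algorithm uses its past data to choose policies $\pi_\theta$ and a number of trajectories for each. It then observes independent trajectories from those policies, with their costs. A function evaluated at a batch $\mathcal M$ means its average over $\tau\in\mathcal M$.

## 3 CS-SOPO

### 3.1 Algorithm

**Table 1.** Cost of an $(\epsilon,\sqrt\epsilon)$-SOSP, omitting logarithms.

| Algorithm | Conditions | Curvature | Trajectories | Rounds |
|---|---|---|---|---|
| DVR-SOPO (Liu et al.) | 3.1–3.3 with $\nu=4$; subspace assumption | subspace | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ |
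| Full-space variant (Liu et al.) | 3.1–3.3 with $\nu=4$ | full | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ |
| Khorasani et al.; Sun et al. | pointwise derivative bounds | full | $\epsilon^{-3}$ | $\epsilon^{-3/2}$ |
| **CS-SOPO** | 3.1–3.3 with $\nu=4$ | full | $\epsilon^{-3}$ | $\epsilon^{-4/3}$ |
| **Lower bound** | 3.1–3.3 with $\nu=4$ | full | any polynomial | $\epsilon^{-4/3}$ |

**The surrogate.** Fix a $C^2$ function $\psi$ that equals $e^\ell$ for $\ell\le1$ and is constant for $\ell\ge2$. For a trajectory drawn from $\pi_x$, define
$$F_x(\theta;\tau)=\mathcal R(\tau)\,\psi\Big(\log\frac{p_\theta(\tau)}{p_x(\tau)}\Big).$$
Within a round, we estimate derivatives of $J$ by the $\theta$-derivatives of $F_x$.

**Variance reduction.** The bias of the surrogate would accumulate if it were carried from round to round. We therefore connect consecutive deployed parameters $x,y$ by an unbiased estimator built from
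$$\xi_{x,y}(\tau)=\mathcal R(\tau)\,\frac{p_yS_y-p_xS_x}{p_x+p_y}(\tau).$$

A round consists of $K$ blocks. Each block has $m$ gradient steps followed by one curvature step, so a round has $\bar K=K(m+1)$ steps. For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared.

**Algorithm 1 (CS-SOPO).** Given $x_0$, repeat the following for $t=0,\dots,T-1$.

1. Run $\pi_{x_t}$. Without inspecting the trajectories, split them into disjoint batches: $\mathcal L_t^-$, $\mathcal L_t^+$, $\mathcal M_1,\dots,\mathcal M_{\bar K-1}$, and $K$ batches $\mathcal M_H$. If $q$ divides $t$, include a batch $\mathcal M_0$.
2. If $q$ divides $t$, set $v_t=(\mathcal RS_{x_t})(\mathcal M_0)$. Otherwise set
$$v_t=v_{t-1}+\xi_{x_{t-1},x_t}(\mathcal L^+_{t-1})+\xi_{x_{t-1},x_t}(\mathcal L^-_t).$$
3. Set $\theta_0=x_t$ and $g_0=v_t$. For $j=0,\dots,\bar K-1$:
   - If $j\ge1$, set $g_j=g_{j^-}+\nabla F_{x_t}(\theta_j;\mathcal M_j)-\nabla F_{x_t}(\theta_{j^-};\mathcal M_j)$.
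   - At a gradient step, set $\theta_{j+1}=\theta_j-\alpha g_j/\|g_j\|$, with $0/0=0$.
   - At a curvature step, let $\hat H_j=\nabla^2F_{x_t}(\theta_j;\mathcal M_H)$ for an unused batch $\mathcal M_H$. Draw a uniform unit vector $u$. Let $e_j$ minimize $e^{\mathsf T}\hat H_je$ over the unit ball of $\operatorname{span}\{u,\hat H_ju,\dots,\hat H_j^{k_0-1}u\}$. Set $\theta_{j+1}=\theta_j\pm\beta e_j$ with an independent uniform sign.
4. Set $x_{t+1}=\theta_{\bar K}$.

Return the starting point $\hat\theta$ of a gradient step chosen uniformly from the whole run.

### 3.2 Complexity Analysis

**Assumption 3.1.** $|r(s,a)|\le R$ for all $s,a$.

**Assumption 3.2.** For some real $\nu\ge4$, all $\theta$ and all $h<H$,
$$\mathbb E_\theta\|\nabla\log\pi_\theta(a_h\mid s_h)\|^\nu\le G^\nu,\qquad \mathbb E_\theta\|\nabla^2\log\pi_\theta(a_h\mid s_h)\|^{\nu/2}\le L^{\nu/2}.$$

**Assumption 3.3.** $\nabla^2J$ is $M$-Lipschitz.

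**Remark 3.4.** For $\nu=4$ these are the first three assumptions of Liu et al. We do not use their fourth.

Set
$$\bar R=\frac{R}{1-\gamma},\qquad \bar G=HG,\qquad \sigma_1=\bar R\bar G,\qquad \sigma_2=\bar R(\bar G^2+HL).$$
The first lemma bounds the noise and bias of the surrogate.

**Lemma 3.5 (Accuracy of the surrogate).** For all $x,\theta,\theta'$,
$$\mathbb E_x\|\nabla^2F_x(\theta;\tau)\|^2\le C\sigma_2^2,\qquad \mathbb E_x\|\nabla F_x(\theta;\tau)-\nabla F_x(\theta';\tau)\|^2\le C\sigma_2^2\|\theta-\theta'\|^2 .$$
Moreover, with $\varrho=2\bar G\|\theta-x\|$,
$$\|\mathbb E_x\nabla F_x(\theta;\tau)-\nabla J(\theta)\|\le C\sigma_1\varrho^{\nu-1},\qquad \|\mathbb E_x\nabla^2F_x(\theta;\tau)-\nabla^2J(\theta)\|\le C\sigma_2\varrho^{\nu-2}.$$

**Lemma 3.6 (Variance between rounds).** Let $\tau\sim p_x$ and $\tau'\sim p_y$ be independent. Then $\xi_{x,y}(\tau)+\xi_{x,y}(\tau')$ is an unbiased estimator of $\nabla J(y)-\nabla J(x)$, with mean squared error at most $\sigma_2^2\|y-x\|^2$.

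Lemma 3.5 determines the distance $\Delta$ that a round can travel and the decrease $D$ that it can aim for. Given a positive $\Delta_J\ge J(x_0)-\inf J$, choose
$$\Delta=\frac1{2\bar G}\min\Big\{\Big(\frac\epsilon{\sigma_1}\Big)^{\frac1{\nu-1}},\Big(\frac\omega{\sigma_2}\Big)^{\frac1{\nu-2}}\Big\},\qquad D=\min\{\epsilon\Delta,\omega\Delta^2\},\qquad T=\Big\lceil\frac{\Delta_J}D\Big\rceil,$$
$$K=\Big\lceil\frac{DM^2}{\omega^3}\Big\rceil,\qquad m=\Big\lceil\frac{D\sigma_2}{K\epsilon^2}\Big\rceil,\qquad \alpha=\frac D{Km\epsilon},\qquad \beta=\sqrt{\frac D{K\omega}},$$
$$q=\Big\lceil\frac{\sigma_1}{\sigma_2\Delta}\Big\rceil,\qquad k_0=\Big\lceil\sqrt{\frac{\sigma_2}\omega}\log(2d)\Big\rceil,\qquad \Lambda=\lceil\log_2\bar K\rceil .$$
If steps $i,\dots,j-1$ comprise $n_g$ gradient steps and $n_c$ curvature steps, put $w_{i,j}^2=\alpha^2n_g^2+\beta^2n_c$. The batch sizes are deterministic:
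$$|\mathcal M_0|=\Big\lceil\frac{\sigma_1^2}{\epsilon^2}\Big\rceil,\quad |\mathcal L_t^\pm|=\Big\lceil\frac{q\sigma_2^2\Delta^2}{\epsilon^2}\Big\rceil,\quad |\mathcal M_j|=\Big\lceil\frac{\Lambda\sigma_2^2w_{j^-,j}^2}{\epsilon^2}\Big\rceil,\quad |\mathcal M_H|=\Big\lceil\frac{\sigma_2^2\log(2d)}{\omega^2}\Big\rceil .$$

**Lemma 3.7 (Estimation errors).** In every round, $\mathbb E\|g_j-\nabla J(\theta_j)\|\le C\epsilon$ at each step, and $\mathbb E\|\hat H_j-\nabla^2J(\theta_j)\|\le C\omega$ at each curvature step.

**Theorem 3.8 (Convergence rate of CS-SOPO).** Let Assumptions 3.1–3.3 hold, and let $0<\epsilon\le1$ and $0<\omega\le\sqrt{M\epsilon}$. Algorithm 1 runs one policy in each of
$$T=O\big(\epsilon^{-\nu/(\nu-1)}+\omega^{-\nu/(\nu-2)}\big)$$
rounds, and its output satisfies
$$\mathbb E\|\nabla J(\hat\theta)\|\le C\epsilon,\qquad \mathbb E\mu(\hat\theta)\le C\omega .$$
When run with both tolerances divided by a sufficiently large constant, it returns an $(\epsilon,\omega)$-SOSP with probability at least $7/8$.

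**Corollary 3.9 (Sample complexity of CS-SOPO).** Suppose in addition that $\epsilon$ is below a threshold that depends on the problem constants but not on $d$. The numbers of trajectories and of gradient evaluations are at most
$$C\Delta_J\Big(\frac{\sigma_1\sigma_2}{\epsilon^3}+\frac{M^2\sigma_2^2\log(2d)}{\omega^5}\Big),$$
and the number of Hessian-vector products is $O(\omega^{-11/2}\log^2(2d))$. For $\nu=4$ and $\omega=\sqrt{M\epsilon}$, the method takes $O(\epsilon^{-4/3})$ rounds, and all three counts are $O(\epsilon^{-3}+\epsilon^{-11/4}\log^2(2d))$.

## 4 Lower Bound

### 4.1 Construction

The hard problem hides a string $u\in\{\pm1\}^n$. Actions are strings, and the prefixes of $u$ have negative cost. The parameter consists of a clock $t$ and one coordinate $y_k$ per letter. As the clock passes $k$, the policy moves probability of order $1/n$ onto strings of length $k$.

Assumption 3.2 allows one such move over a parameter distance of order $n^{-1/\nu}$. This creates a slope of order $n^{-(\nu-1)/\nu}$, which we will match to $\epsilon$. The assumption does not allow all $n$ moves to be this sensitive at once. We therefore read each letter on a scale that grows with its age. The growth must be fast enough to make the score moments summable, and slow enough to keep the speed of the descent path bounded.

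Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$, is $1$ on $[2,\infty)$, and has positive derivative on $(0,2)$. Let $\chi=\chi_0^\nu$, and let $n$ be large. Define $\rho(a)=1$ for $a\le2$ and
$$\rho'(a)=\chi(a-2)\,\chi(3-a/n)\,a^{-2/3}\qquad(a\ge2).$$
Then $\rho$ is constant on $[3n,\infty)$. For $0\le a\le4n+1$ and $1\le i\le3$,
$$c(1+a)^{1/3}\le\rho(a)\le C(1+a)^{1/3},\qquad|\rho^{(i)}(a)|\le C(1+a)^{1/3-i}.\tag{2}$$

We first work on the box $\mathcal B=[\tfrac12,4n+1]\times[-Y,Y]^n$, where $Y=12\rho(3n)$. For $x=(t,y)\in\mathcal B$, write $\rho_k=\rho(t-k)$ and $z_k=y_k/\rho_k$. By (2),
$$\sum_{k<t}\rho_k^{-\nu}\le C,\qquad\sum_k\big(|\rho_k'|^2+|\rho_k''|+|\rho_k'''|\big)\le C.\tag{3}$$

**Action weights.** For $v\in\{\pm1\}^k$ with $1\le k\le n$, define
$$Q_v=\sum_{j<k}(z_j-v_j)^2+\frac{(z_k-v_k)^2}{100},\qquad m_v=\chi(t-k)\,\chi(1-Q_v).$$
Since $m_v>0$ requires $Q_v<1$,
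$$m_v>0\quad\Longrightarrow\quad v_j=\operatorname{sign}(y_j)\ \text{ for all }j<k.\tag{4}$$
In particular, at most two strings of each length have positive weight.

**A known potential.** The next function pushes the clock back and confines $y$. Let $\kappa=\frac12\chi(\frac12)\min_{[1/2,3/2]}\chi'$, and set
$$W=\sum_{k=1}^n\int_{-\infty}^{|y_k|-\rho_k}\chi(s)\,ds,\qquad B=-2n(1+W/n)^{-1/2},\qquad U_0=\kappa t-\chi(t)+B.$$

**Extension to the whole space.** Let $\delta=n^{1/\nu-1/3}$, which tends to zero as $n$ grows. For $i=0,\dots,n$, let $b_i$ be the distance from the $i$th coordinate of $x$ to the nearer endpoint of its range.

Choose a coordinatewise map $\zeta:\mathcal B\to\mathcal B$ with smooth nondecreasing components. Each $\zeta_i$ is the identity where $b_i\ge\delta$, is locally constant where $b_i\le\delta/2$, and satisfies $|\zeta_i^{(j)}|\le C\delta^{1-j}$ for $1\le j\le3$. Fix a smooth nonincreasing $\phi$ on $[0,\infty)$ with $\phi(s)=2-s^2$ on $[0,1]$ and $\phi=0$ on $[2,\infty)$. Define
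$$U=U_0\circ\zeta+\sum_{i=0}^n\phi(b_i/\delta),\qquad f_u=U-\sum_{k=1}^nm_{u_{\le k}} .$$
Extend $U$, $m_v$ and $f_u$ to $\mathbb R^{n+1}$ by repeated reflection in the faces of $\mathcal B$.

### 4.2 Complexity Analysis

**Lemma 4.1 (Smoothness).** The extended functions are $C^3$. On $\mathcal B$, for $0\le i\le3$ and $v$ of length $k$,
$$\|\nabla^im_v\|\le Cm_v^{1-i/\nu}\rho_k^{-i},\qquad\|\nabla^iU\|+\sum_v\|\nabla^im_v\|\le Cn^{1-i/\nu}.$$

**Lemma 4.2 (Stationary points reveal the string).** There is $\eta>0$, depending only on $\nu$, such that the following holds for large $n$. If $x=(t,y)\in\mathcal B$ satisfies $\|\nabla f_u(x)\|\le\eta$ and $\nabla^2f_u(x)\succeq-\delta^{-2}I$, then $\operatorname{sign}(y)=u$.

**Theorem 4.3 (Lower bound on sampling rounds).** Fix $\nu\ge4$, a sufficiently small $\epsilon>0$, and any budget $N\ge1$. There are a policy class of dimension $O(\epsilon^{-\nu/(\nu-1)})$ and a finite family of one-state, one-step problems, all satisfying Assumptions 3.1–3.3 with $R=G=L=M=1$, with the following property.

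Suppose a randomized algorithm uses at most $T$ rounds, at most $P$ policies per round, and at most $N$ trajectories in total. If it returns an $(\epsilon,\sqrt\epsilon)$-SOSP with probability at least $1/2$ on every member of the family, then
$$T+1\ge\frac{c\,\epsilon^{-\nu/(\nu-1)}}{\log(2P)} .$$
If the algorithm may choose actions freely, rather than through the policy class, the bound holds with $P=N$.

For $P=1$, Theorems 3.8 and 4.3 match up to a constant factor whenever $\epsilon^{(\nu-2)/(\nu-1)}\le\omega\le\sqrt\epsilon$.

## 5 Discussion

Under the moment assumptions of Liu et al., the optimal number of single-policy rounds for an $(\epsilon,\sqrt\epsilon)$-SOSP is $\Theta(\epsilon^{-4/3})$, and it is attained without raising the sample exponent. The saving is in interaction with the environment. CS-SOPO still makes $O(\epsilon^{-2}+\omega^{-3})$ offline parameter updates, and we have not tested it empirically.

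Three questions remain open. We have not shown that the $\omega^{-2}$ term is necessary when $\omega\ll\epsilon^{2/3}$. Our lower bound uses the curvature condition at the reflecting faces, so it does not cover first-order stationarity alone. Finally, the hard problem has exponentially many actions, and small action sets may allow fewer rounds.

## A Auxiliary Results

We use three published facts.

**(F1)** (Arjevani et al., 2020; reproduced in the appendix of Liu et al.) If $A_1,\dots,A_n$ are i.i.d. symmetric $d\times d$ matrices with $\mathbb E\|A_1-\mathbb EA_1\|^2\le\sigma^2$, then $\mathbb E\|n^{-1}\sum_iA_i-\mathbb EA_1\|^2\le C\sigma^2\log(2d)/n$.

**(F2)** (Carmon and Duchi, 2018, Corollary 2, with zero linear term.) Let $A$ be symmetric and let $u$ be a uniform unit vector. Let $e$ minimize $e^{\mathsf T}Ae$ over the unit ball of $\operatorname{span}\{u,\dots,A^{k-1}u\}$. For each $p\in(0,1)$, with probability at least $1-p$,
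$$e^{\mathsf T}Ae-\min\{0,\lambda_{\min}(A)\}\le C\|A\|k^{-2}\log^2(2d/p).$$
Integrating over $p$ bounds the expectation of the left side by $C\|A\|k^{-2}\log^2(2d)$.

**(F3)** (Burkholder, 1988.) Martingale differences $X_i$ in a Hilbert space satisfy $\mathbb E\|\sum_iX_i\|^\nu\le C\,\mathbb E(\sum_i\|X_i\|^2)^{\nu/2}$.

## B Detailed Proofs

We write $\|\cdot\|_k$ for the $L^k$ norm under the base measure. Let $Z_\theta=\|S_\theta\|^2+\|\nabla S_\theta\|$. Minkowski's inequality and Assumption 3.2 give
$$(\mathbb E_\theta\|S_\theta\|^\nu)^{1/\nu}\le\bar G,\qquad(\mathbb E_\theta Z_\theta^{\nu/2})^{2/\nu}\le\bar G^2+HL.\tag{5}$$
In particular, $\|\nabla^2J\|\le\sigma_2$. Since $\nabla p_\theta^{1/k}=p_\theta^{1/k}S_\theta/k$, integrating along a segment gives
$$\|p_y^{1/k}-p_x^{1/k}\|_k\le\bar G\|y-x\|/k\qquad(1\le k\le\nu).\tag{6}$$

### B.1 Proof of Lemma 3.5

With $\ell=\log(p_\theta/p_x)$,
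$$\nabla F_x=\mathcal R\psi'(\ell)S_\theta,\qquad\nabla^2F_x=\mathcal R\big(\psi''(\ell)S_\theta S_\theta^{\mathsf T}+\psi'(\ell)\nabla S_\theta\big).$$
Both $|\psi'|^2$ and $|\psi''|^2$ are at most $Ce^\ell$. Hence $\mathbb E_x\|\nabla^2F_x\|^2\le C\bar R^2\,\mathbb E_\theta Z_\theta^2\le C\sigma_2^2$. Integrating from $\theta'$ to $\theta$ proves the second inequality.

Let $E=\{\ell>1\}$. On $E$,
$$p_\theta^{1/\nu}-p_x^{1/\nu}\ge(1-e^{-1/\nu})p_\theta^{1/\nu}\ge p_\theta^{1/\nu}/(2\nu).$$
So (6) gives $\Pr_\theta(E)\le\varrho^\nu$.

The functions $e^{-\ell}\psi'(\ell)-1$ and $e^{-\ell}\psi''(\ell)-1$ are bounded and vanish outside $E$. By (1), the two biases are therefore at most $C\bar R\,\mathbb E_\theta[\|S_\theta\|1_E]$ and $C\bar R\,\mathbb E_\theta[Z_\theta1_E]$. Hölder's inequality and (5) bound these by $C\sigma_1\Pr_\theta(E)^{1-1/\nu}$ and $C\sigma_2\Pr_\theta(E)^{1-2/\nu}$. ∎

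### B.2 Proof of Lemma 3.6

The mean is $\int\xi_{x,y}(p_x+p_y)=\nabla J(y)-\nabla J(x)$. By independence, the mean squared error is at most
$$\bar R^2\int\frac{\|p_yS_y-p_xS_x\|^2}{p_x+p_y}.$$
Put $a=p_x^{1/4}$, $b=p_y^{1/4}$ and $V_\theta=p_\theta^{1/2}S_\theta$. Then
$$p_yS_y-p_xS_x=b^2(V_y-V_x)+(b^2-a^2)a^2S_x.$$
Since $a(a+b)\le2\sqrt{a^4+b^4}$,
$$\frac{\|p_yS_y-p_xS_x\|}{\sqrt{p_x+p_y}}\le\|V_y-V_x\|+2|b-a|\,a\|S_x\|.$$
We have $\nabla V_\theta=p_\theta^{1/2}(\frac12S_\theta S_\theta^{\mathsf T}+\nabla S_\theta)$, so the first term has $L^2$ norm at most $(\frac12\bar G^2+HL)\|y-x\|$. By (6), the second has $L^2$ norm at most $2\|b-a\|_4\|aS_x\|_4\le\frac12\bar G^2\|y-x\|$. Adding the two bounds proves the claim. ∎

### B.3 Proof of Lemma 3.7

Each batch is used for a single estimate and is not inspected earlier. Conditionally on everything computed before its use, it is therefore an i.i.d. sample from the policy that generated it. This includes $\mathcal L^+_{t-1}$, which is held back until round $t$. Consequently, the centered errors of different estimates are orthogonal martingale differences.

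The parameter choices give $Km\alpha=D/\epsilon\le\Delta$ and $K\beta^2=D/\omega\le\Delta^2$. Gradient steps have length at most $\alpha$. Curvature steps are martingale differences of length at most $\beta$. By (F3),
$$(\mathbb E\|\theta_j-\theta_i\|^\nu)^{1/\nu}\le Cw_{i,j},\qquad w_{i,j}^2\le w_{0,\bar K}^2\le2\Delta^2.\tag{7}$$

The error of $v_t$ consists of one error from $\mathcal M_0$ and fewer than $q$ errors from the batches $\mathcal L^\pm$. Lemma 3.6 and (7) give
$$\mathbb E\|v_t-\nabla J(x_t)\|^2\le\frac{\sigma_1^2}{|\mathcal M_0|}+\frac{Cq\sigma_2^2\Delta^2}{|\mathcal L_t^\pm|}\le C\epsilon^2 .$$

Let $\bar g(\theta)=\mathbb E_{x_t}\nabla F_{x_t}(\theta;\tau)$, so that $\bar g(x_t)=\nabla J(x_t)$. Follow the chain $j,j^-,(j^-)^-,\dots,0$. It expresses $g_j-\bar g(\theta_j)$ as $v_t-\nabla J(x_t)$ plus at most $\Lambda$ centered errors. By Lemma 3.5 and (7), the error at index $i$ has second moment at most
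$$C\sigma_2^2w_{i^-,i}^2/|\mathcal M_i|\le C\epsilon^2/\Lambda.$$
Thus $\mathbb E\|g_j-\bar g(\theta_j)\|^2\le C\epsilon^2$. The same two results bound the bias:
$$\mathbb E\|\bar g(\theta_j)-\nabla J(\theta_j)\|\le C\sigma_1(2\bar G\Delta)^{\nu-1}\le C\epsilon .$$

For $\hat H_j$, (F1) and Lemma 3.5 bound the expected sampling error by $C\omega$. The expected bias is at most $C\sigma_2(2\bar G\Delta)^{\nu-2}\le C\omega$. ∎

### B.4 Proof of Theorem 3.8

The parameter choices and $\omega^2\le M\epsilon$ give
$$\alpha\le\frac\epsilon{\sigma_2},\qquad\beta\le\frac\omega M,\qquad m\alpha\le\frac{\omega^3}{M^2\epsilon}\le\frac\omega M.$$

At a gradient step, $\sigma_2$-smoothness gives
$$J(\theta_{j+1})-J(\theta_j)\le-\alpha\|\nabla J(\theta_j)\|+2\alpha\|g_j-\nabla J(\theta_j)\|+\tfrac12\sigma_2\alpha^2 .$$
By Lemma 3.7, the expected change is at most $-\alpha\mathbb E\|\nabla J(\theta_j)\|+C\alpha\epsilon$.

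At a curvature step, the random sign cancels the linear term, so
$$\mathbb E[J(\theta_{j+1})-J(\theta_j)]\le\tfrac12\beta^2\,\mathbb E[e_j^{\mathsf T}\nabla^2J(\theta_j)e_j]+\tfrac16M\beta^3 .$$
Lemma 3.5 gives $\mathbb E\|\hat H_j\|\le C\sigma_2$. By (F2) and Weyl's inequality,
$$\mathbb E[e_j^{\mathsf T}\nabla^2J(\theta_j)e_j]\le-\mathbb E\mu(\theta_j)+2\,\mathbb E\|\hat H_j-\nabla^2J(\theta_j)\|+C\sigma_2k_0^{-2}\log^2(2d).$$
The expected change is therefore at most $-\frac12\beta^2\mathbb E\mu(\theta_j)+C\beta^2\omega$.

Let $\bar a$ be the average of $\mathbb E\|\nabla J(\theta_j)\|$ over all gradient steps, and let $\bar\mu$ be the average of $\mathbb E\mu(\theta_j)$ over all curvature steps. Summing over the run, with $Km\alpha=D/\epsilon$ and $K\beta^2=D/\omega$, gives
$$TD\Big(\frac{\bar a}\epsilon+\frac{\bar\mu}{2\omega}\Big)\le\Delta_J+CTD.$$
Since $TD\ge\Delta_J$, we obtain $\mathbb E\|\nabla J(\hat\theta)\|=\bar a\le C\epsilon$ and $\bar\mu\le C\omega$.

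The output belongs to a uniformly random block. It lies within $m\alpha\le\omega/M$ of the starting point of that block's curvature step. As $\mu$ is $M$-Lipschitz, $\mathbb E\mu(\hat\theta)\le\bar\mu+\omega$.

Dividing both tolerances by the same constant larger than one preserves $\omega^2\le M\epsilon$. Markov's inequality then gives the probability statement.

Finally, $\epsilon\ge\sigma_1(2\bar G\Delta)^{\nu-1}$ and $\omega\ge\sigma_2(2\bar G\Delta)^{\nu-2}$. Hence $1/D=O(\Delta^{-\nu})$, which is the stated bound on $T$. ∎

### B.5 Proof of Corollary 3.9

Consider $\epsilon\to0$ with $\omega\le\sqrt{M\epsilon}$. Then $D\to0$ and $\Lambda^2\Delta\to0$. Also $D/\omega^3\to\infty$, because $1/D=O(\epsilon^{-4/3}+\omega^{-2})$. For small $\epsilon$ we therefore have
$$T\le\frac{2\Delta_J}D,\qquad TK\le\frac{4\Delta_JM^2}{\omega^3},\qquad T\bar K=O(\epsilon^{-2}+\omega^{-3}),\qquad\Lambda^2\sigma_2\Delta\le\sigma_1.$$
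The Hessian batches contain $TK|\mathcal M_H|\le C\Delta_JM^2\sigma_2^2\omega^{-5}\log(2d)$ trajectories. Each is used in $k_0$ Hessian-vector products.

The intervals $[j^-,j)$ have at most $\Lambda$ different lengths, and intervals of equal length are disjoint. Hence $\sum_jw_{j^-,j}^2\le2\Lambda\Delta^2$, and
$$\sum_{j\ge1}|\mathcal M_j|\le\bar K+2\Lambda^2\sigma_2^2\Delta^2/\epsilon^2\le\bar K+2\sigma_1\sigma_2\Delta/\epsilon^2 .$$
Both $|\mathcal L_t^\pm|$ and $|\mathcal M_0|/q$ are at most $1+2\sigma_1\sigma_2\Delta/\epsilon^2$. The gradient batches of the whole run thus have total size at most
$$C\Big(T\bar K+\frac{\sigma_1^2}{\epsilon^2}+\frac{\Delta_J\sigma_1\sigma_2}{\epsilon^3}+\frac{\Delta_J\sigma_1\sigma_2}{\epsilon^2\omega\Delta}\Big).$$
Put $X=\epsilon^{-3}+\omega^{-5}$. Then $1/\Delta=O(\epsilon^{-1/3}+\omega^{-1/2})=O(X^{1/9})$, so the last term is $O(X^{2/3+1/5+1/9})=o(X)$. The first two terms are also $o(X)$. Each of these trajectories is used in at most two gradient evaluations. ∎

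### B.6 Proof of Lemma 4.1

*The extension.* All weights vanish for $t\le1$, and none depends on $t$ for $t\ge4n$. If $|y_j|\ge Y-1$, then $|z_j|\ge11$. In that case the weights of length at least $j$ vanish, and the others do not involve $y_j$. So every $m_v$ is locally independent of coordinate $i$ where $b_i<1/2$. Where $b_i<\delta/2$, the function $U$ depends on that coordinate only through $2-b_i^2/\delta^2$. The reflections are therefore $C^3$.

*The weights.* Write $m_v=h^\nu$ with $h=\chi_0(t-k)\chi_0(1-Q_v)$. Where $h=0$, all derivatives of $m_v$ through order three vanish. Where $h>0$, we have $a_j:=t-j>0$ and $|z_j|\le11$ for $j\le k$.

For $1\le i\le3$, (2) bounds the $i$th derivative of $z_j$ along a unit vector $(\dot t,\dot y)$ by
$$C(1+a_j)^{-i}+C|\dot y_j|\,\rho_j^{-1}(1+a_j)^{1-i}.$$
The Euclidean norm of these bounds over $j\le k$ is at most
$$C(1+a_k)^{1/2-i}+C\rho_k^{-1}(1+a_k)^{1-i}\le C\rho_k^{-i}.$$
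On $\{Q_v<1\}$, the quadratic $Q_v$ has bounded gradient and Hessian as a function of $z$. The factor $\chi_0(t-k)$ varies only where $\rho_k=1$. The chain rule gives $\|\nabla^ih\|\le C\rho_k^{-i}$, and hence $\|\nabla^im_v\|\le Ch^{\nu-i}\rho_k^{-i}$.

By (4), Hölder's inequality and (3),
$$\sum_v\|\nabla^im_v\|\le C\sum_{k<t}\rho_k^{-i}\le Cn^{1-i/\nu}.$$

*The potential.* By (3), $\|\nabla W\|\le C\sqrt n$ and $\|\nabla^2W\|+\|\nabla^3W\|\le C$. The $i$th derivative of $B$ with respect to $W$ is at most $Cn^{1-i}$ in absolute value. Thus
$$|U_0|\le Cn,\qquad\|\nabla U_0\|\le C\sqrt n,\qquad\|\nabla^2U_0\|+\|\nabla^3U_0\|\le C.$$
Moreover,
$$|\partial_iU_0|\le C\quad\text{where }b_i\le\delta.\tag{8}$$
For the $y$-coordinates this holds everywhere. For the clock it holds because all $\rho_k'$ vanish near its endpoints.

The map $\zeta$ acts coordinatewise and preserves each set $\{b_i\le\delta\}$. So (8) and the chain rule give $\|\nabla^i(U_0\circ\zeta)\|\le C\delta^{1-i}$ for $i=2,3$. Adding the separable $\phi$-terms yields
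$$|U|\le Cn,\qquad\|\nabla U\|\le C\sqrt n/\delta,\qquad\|\nabla^2U\|\le C\delta^{-2},\qquad\|\nabla^3U\|\le C\delta^{-3}.$$
Substituting $\delta=n^{1/\nu-1/3}$ completes the proof. ∎

### B.7 Proof of Lemma 4.2

Write $Q_k=Q_{u_{\le k}}$ and $\Gamma_k=\chi(1-Q_k)$, and put $\Gamma_0=1$. Note that $Q_k$ is nondecreasing in $k$.

*Step 1: the point is away from the faces.* If $b_i\le\delta$, the weights do not depend on coordinate $i$. Then (8) gives $\partial_i^2f_u\le-2\delta^{-2}+C\delta^{-1}<-\delta^{-2}$ for large $n$, a contradiction. So $\zeta$ is the identity near $x$.

*Step 2: the $y$-derivatives do not cancel.* The weights contribute $2A_j(z_j-u_j)/\rho_j$ to $\partial_{y_j}f_u$, where
$$A_j\ge\frac1{100}\sum_{k\ge j}\chi(t-k)\chi'(1-Q_k)\ge0.$$
The contributions of $B$ and $\phi$ vanish if $|z_j|\le1$. If $|z_j|>1$, each of the three contributions is zero or has the sign of $y_j$. Hence
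$$\sum_j\frac{4A_j^2(z_j-u_j)^2}{\rho_j^2}\le\eta^2,\qquad\|\nabla_yB\|\le\eta.\tag{9}$$

*Step 3: all $|z_j|\le2$.* Suppose exactly $s\ge1$ coordinates satisfy $|y_j|\ge\rho_j+1$. Then $W\le n+sY$, and
$$\|\nabla_yB\|^2\ge\frac{\chi(1)^2s}{(2+sY/n)^3}\ge\frac{\chi(1)^2}{27}\min\Big\{1,\frac n{Y^3}\Big\}\ge c.$$
The middle inequality follows by treating $sY\le n$ and $sY>n$ separately and using $s\le n$. The last uses $Y^3\le Cn$. For small $\eta$ this contradicts (9). So $|z_j|\le2$ for all $j$, and the $\phi$-terms of the $y$-coordinates vanish near $x$.

*Step 4: the derivative along the clock.* Let $V=(1,\rho_1'z_1,\dots,\rho_n'z_n)$. By (3) and Step 3, $\|V\|\le C$. Direct calculation gives $\partial_Vz_j=0$, and by (9),
$$|\partial_VB|\le\sum_j|\partial_{y_j}B|\,\rho_j'\,\big||z_j|-1\big|\le C\eta.$$
Since $|\partial_Vf_u|\le C\eta$, for small $\eta$ we obtain
$$|\kappa-\Phi+\varphi|\le\frac\kappa2,\qquad\text{where }\ \Phi=\sum_{k=0}^n\chi'(t-k)\Gamma_k,\quad\varphi=\partial_t\phi(b_0/\delta).\tag{10}$$
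Here $\varphi\le0$ for $t\le1$, $\varphi=0$ on $[1,4n]$, and $\varphi\ge0$ for $t\ge4n$.

*Step 5: the clock is at the end of the string.* Suppose $t<2$. By Step 3, $Q_1\le9/100$, so $\Gamma_0,\Gamma_1\ge\chi(\frac12)$. One of $t$ and $t-1$ lies in $[\frac12,\frac32]$. Thus $\Phi\ge2\kappa$, contradicting (10).

So $t\ge2$, and (10) gives $\Phi\ge\kappa/2$. Let $k=\lfloor t\rfloor-1$. Only the indices $k$ and $k+1$ can contribute to $\Phi$. Hence $k\le n$, $\varphi=0$, and $\Gamma_k\ge\kappa/(4\max\chi')$.

It follows that $1-Q_i\in[c,1]$ for every $i\le k$. Therefore $\chi'(1-Q_i)\ge c$, and also $\chi(t-i)\ge\chi(1)$. For $j\le k$ this gives
$$A_j\ge c(k-j+1)\ge c\rho_j.$$
By (9), $\sum_{j\le k}(z_j-u_j)^2\le C\eta^2\le\frac14$.

If $k<n$, then $Q_k\le Q_{k+1}\le\frac14+\frac9{100}<\frac12$. One of $t-k$ and $t-k-1$ lies in $[\frac12,\frac32]$, so again $\Phi\ge2\kappa$, contradicting (10). Hence $k=n$ and $\|z-u\|\le\frac12$. ∎

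### B.8 Proof of Theorem 4.3

*The problems.* The actions are the strings of lengths $1,\dots,n$ and two further actions, $\mathsf a$ and $\mathsf b$. In the problem indexed by $u$, action $\mathsf a$ costs $1$, each prefix of $u$ costs $-1$, and all other actions cost $0$.

Let $\lambda=An^{-1/\nu}$ for a constant $A\ge1$ chosen below, and put $x=\theta/\lambda$. Define
$$\pi^0_\theta(v)=\frac{m_v(x)}{C_1n},\qquad\pi_\theta^0(\mathsf a)=\frac14+\frac{U(x)}{C_1n},$$
and give the remaining probability to $\mathsf b$. By Lemma 4.1, a large constant $C_1$ ensures that $\mathsf a$ and $\mathsf b$ each have probability at least $1/8$.

The policy class is
$$\pi_\theta=(1-\iota)\pi_\theta^0+\iota\,\mathrm{Uniform},\qquad\iota=\frac1{8N}.$$
It is positive and does not depend on $u$. The objective is
$$J_u(\theta)=\text{constant}+\frac{1-\iota}{C_1n}f_u(\theta/\lambda).$$

*The assumptions.* By Lemma 4.1, the $i$th derivatives of $J_u$, $\pi_\theta(\mathsf a)$ and $\pi_\theta(\mathsf b)$ have norm at most $CA^{-i}$ for $1\le i\le3$. For a string $v$ of length $k$ and $i=1,2$, the same lemma and $\pi_\theta(v)\ge cm_v/n$ give
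$$\pi_\theta(v)\Big(\frac{\|\nabla^i\pi_\theta(v)\|}{\pi_\theta(v)}\Big)^{\nu/i}\le\frac C{n\lambda^\nu}\,\rho_k^{-\nu}\,1\{m_v>0\}.$$
By (3) and (4), the sum over $v$ is at most $CA^{-\nu}$. Also $\|\nabla^2\log\pi\|\le\|\nabla^2\pi\|/\pi+\|\nabla\pi\|^2/\pi^2$. A large $A$, depending only on $\nu$, therefore gives Assumptions 3.1–3.3 with all constants equal to one.

*An SOSP identifies $u$.* Take $n=\lfloor c_1\epsilon^{-\nu/(\nu-1)}\rfloor$ with a small constant $c_1\le1$. At an $(\epsilon,\sqrt\epsilon)$-SOSP of $J_u$,
$$\|\nabla f_u\|\le Cn^{1-1/\nu}\epsilon\le\eta,\qquad-\lambda_{\min}(\nabla^2f_u)\le Cn^{1-2/\nu}\sqrt\epsilon=C\delta^{-2}n^{1/3}\sqrt\epsilon\le\delta^{-2}.$$
The last inequality holds for small $\epsilon$ because $n^{1/3}\le\epsilon^{-4/9}$.

Let $\operatorname{sg}(\theta)$ be the sign pattern of $y$ after reflecting $\theta/\lambda$ into $\mathcal B$, with $\operatorname{sign}(0)=1$. By Lemma 4.2, every such SOSP has $\operatorname{sg}(\theta)=u$.

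*Information per round.* Draw $u$ uniformly. Replacing all draws from $\pi_\theta$ by draws from $\pi^0_\theta$ changes the success probability by at most $N\iota=1/8$. After this replacement, the algorithm succeeds with probability at least $3/8$.

Consider the following game. In each round a player submits at most $P$ strings in $\{\pm1\}^n$. The player is then told the first $\min\{l+1,n\}$ letters of $u$, where $l$ is the longest common prefix length of $u$ with any string submitted so far.

This answer determines the cost of any action $v$ that agrees with a submitted string in its first $|v|-1$ letters. If $|v|\le l+1$, the player compares $v$ with the revealed letters. Otherwise $v$ is not a prefix of $u$. By (4), submitting $\operatorname{sg}(\theta)$ therefore lets the player simulate any number of draws from $\pi_\theta^0$. A freely chosen string action is simulated by submitting any extension of it, which covers the case $P=N$.

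Conditionally on the past, the unrevealed letters are independent and uniform. The probability that some submitted string matches the next $j$ of them is at most $P2^{-j}$. So the expected number of letters revealed in one round is at most
$$1+\sum_{j\ge1}\min\{1,P2^{-j}\}\le\log_2P+3 .$$
Submit the sign pattern of the algorithm's output in one extra round. On success, all $n$ letters are revealed. Markov's inequality gives
$$\frac38\le\frac{(T+1)(\log_2P+3)}n,$$
which proves the theorem. ∎
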